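\documentclass{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ctl}{\mathcal{C}}
\newcommand{\Lat}{[\R^n]_\eta}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Cont}{\mathrm{Cont}_\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Quantized Approximate Bisimulations\\ using Nested Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit Girard's theorem on quantized approximate bisimulations, which applies to switched systems with a uniformly continuous common incremental Lyapunov function. We prove it at full strength from one observation: a relation lying between two suitably spaced sublevel sets of the Lyapunov function is invariant. The proof keeps the two rounding estimates of the original, so the simplification is one of structure. Then, we show that under the same hypotheses a different quantized relation reaches the same precision, by a theorem whose proof needs only one rounding estimate. We also shorten the derivation of the determinized controllers. A scalar example shows that, for Girard's relation and Lipschitz Lyapunov functions, his threshold cannot be lowered in general.
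\end{abstract}

\end{frontmatter}

\section{Introduction}

Approximate bisimulation~\cite{GP} allows a continuous system to be replaced, for control purposes, by a symbolic model with nearby outputs. For incrementally stable switched systems, Girard, Pola and Tabuada~\cite{GPT} built such models on a lattice, taking a sublevel set of a Lyapunov function as the relation. The main theorem of Girard~\cite[Theorem~1]{G} provides a relation that depends on the continuous state only through its quantized value. With the synthesis methods of~\cite{Gsyn}, it gives controllers that can be tabulated offline. Later work obtains quantized controllers from feedback refinement relations~\cite{RWR,CGJ}, but for other, generally non-deterministic, abstractions. The simplest proof of Girard's theorem that we know in the literature is his own.

In this paper, we separate the dynamics from the quantizer. The sampled flow sends the sublevel set $\{\V\le b\}$ of the Lyapunov function into $\{\V\le\lambda b\}$, where $\lambda<1$. Therefore, any relation between these two sets is invariant, whatever its shape. It also covers all states, because the inner set contains the diagonal. Girard's theorem then reduces to two inclusions in which no transition appears. Pairs of nested sublevel sets are a classical tool in quantized stabilization (see e.g.~\cite{L}), and we borrow the idea from there.

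The gain should not be overstated. The proof in~\cite{G} is already short, and ours uses the same ingredients: the decay of $\V$ and two rounding estimates. We remove the chain of inequalities through a transition and the separate verification that all states are covered. We have not reduced the number of estimates for Girard's relation, and Section~\ref{sec:ex} shows that they leave no slack. We do reduce it for a different quantized relation (Theorem~\ref{th:cells}). Finally, we recover the four controller theorems of~\cite{G} by two short arguments. No proof below relies on a cited result.

\section{Symbolic Models for Switched Systems}

In this section, we recall the setting of~\cite{G} and prove its main theorem.

\subsection{Switched systems}

Let $P$ be a finite set of modes and let
$$
\Sigma:\; \dot{\mathbf x}(t)=f_{\mathbf p(t)}(\mathbf x(t)),\quad \mathbf x(t)\in\R^n,\ \mathbf p(t)\in P.
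$$
As usual, the solutions of each mode are assumed to be unique and defined for all $t\ge0$. The norm is Euclidean, and $K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$.

\begin{definition}
A common $\delta$-GUAS Lyapunov function for $\Sigma$ is a smooth map $\V:\R^n\times\R^n\to[0,\infty)$ that satisfies, for some $\la,\overline\alpha\in K_\infty$, some $\kappa>0$, and all $x,y\in\R^n$, $p\in P$,
$$
\la(\|x-y\|)\le\V(x,y)\le\overline\alpha(\|x-y\|),
$$
$$
\partial_x\V(x,y)\cdot f_p(x)+\partial_y\V(x,y)\cdot f_p(y)\le-\kappa\V(x,y).
$$
\end{definition}

Fix a period $\tau>0$, let $F_p$ be the time-$\tau$ flow of $f_p$, and put $\lambda=e^{-\kappa\tau}$. Since $e^{\kappa t}\V$ does not increase along two solutions of the same mode,
\begin{equation}\label{eq:decay}
\V(F_px,F_py)\le\lambda\V(x,y).
\end{equation}
The uniform continuity assumption of~\cite{G} is that, for some $\gamma\in K_\infty$ and all $x,y,x',y'\in\R^n$,
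\begin{equation}\label{eq:mod}
|\V(x,y)-\V(x',y')|\le\gamma(\|x-x'\|+\|y-y'\|).
\end{equation}

\subsection{Symbolic models}

For $\eta>0$, let $\Lat=\frac{2\eta}{\sqrt n}\mathbb Z^n$. The quantizer $Q$ sends $x\in\R^n$ to the lattice point $q$ with $-\eta/\sqrt n\le x_i-q_i<\eta/\sqrt n$ for all $i$. It fixes the lattice points and satisfies $\|Qx-x\|\le\eta$. Its fibers are called cells.

The sampled system $T_\tau(\Sigma)$ has states $x\in\R^n$ and transitions $x\mapsto F_px$. The symbolic model $T_{\tau,\eta}(\Sigma)$ has states $q\in\Lat$ and transitions $q\mapsto QF_pq$. In both, the input is $p\in P$ and the output is the state. Every state has exactly one successor for each input, so the notion of~\cite{GP} takes the following form.

\begin{definition}
A set $\Rel\subseteq\R^n\times\Lat$ is an $\varepsilon$-approximate bisimulation relation if every $(x,q)\in\Rel$ satisfies $\|x-q\|\le\varepsilon$ and $(F_px,QF_pq)\in\Rel$ for all $p\in P$. We write $T_\tau(\Sigma)\sim_\varepsilon T_{\tau,\eta}(\Sigma)$ if some such relation projects onto both $\R^n$ and $\Lat$.
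\end{definition}

The dynamics enter the proof only through the next observation.

\begin{lem}\label{lem}
Let $\V$ be a common $\delta$-GUAS Lyapunov function for $\Sigma$. Suppose that $\Rel\subseteq\R^n\times\Lat$ and $b\ge0$ satisfy, for all $x,y\in\R^n$ and $q\in\Lat$:
\begin{enumerate}
\item[(a)] if $\V(x,y)\le\lambda b$, then $(x,Qy)\in\Rel$;
\item[(b)] if $(x,q)\in\Rel$, then $\V(x,q)\le b$ and $\|x-q\|\le\varepsilon$.
\end{enumerate}
Then $\Rel$ is an $\varepsilon$-approximate bisimulation relation and $T_\tau(\Sigma)\sim_\varepsilon T_{\tau,\eta}(\Sigma)$.
\end{lem}

\begin{pf}
For $(x,q)\in\Rel$, (b) and (\ref{eq:decay}) give $\V(F_px,F_pq)\le\lambda b$, so $(F_px,QF_pq)\in\Rel$ by (a). Since $\V(x,x)=0$, (a) also shows that $\Rel$ contains the graph of the surjection $Q$. $\blacksquare$
\end{pf}

We can now prove the main theorem, with its original hypotheses, relation and constants.

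\begin{thm}[Girard~\cite{G}]\label{th:main}
Let $\V$ be a common $\delta$-GUAS Lyapunov function for $\Sigma$ satisfying (\ref{eq:mod}), and let $\tau,\eta,\varepsilon>0$ be such that
\begin{equation}\label{eq:cond}
\varepsilon\ge\eta+\la^{-1}\left(\frac{\gamma(2\eta)+\lambda\gamma(\eta)}{1-\lambda}\right).
\end{equation}
Then
$$
\Rel_\varepsilon=\{(x,q)\in\R^n\times\Lat \mid \V(Qx,q)\le\la(\varepsilon-\eta)\}
$$
is an $\varepsilon$-approximate bisimulation relation and $T_\tau(\Sigma)\sim_\varepsilon T_{\tau,\eta}(\Sigma)$.
\end{thm}

\begin{pf}
Put $c=\la(\varepsilon-\eta)$ and $b=c+\gamma(\eta)$, so that (\ref{eq:cond}) reads $\lambda b+\gamma(2\eta)\le c$. We check the conditions of Lemma~\ref{lem} using (\ref{eq:mod}).

(a) If $\V(x,y)\le\lambda b$, then $\V(Qx,Qy)\le\lambda b+\gamma(2\eta)\le c$.

(b) If $\V(Qx,q)\le c$, then $\V(x,q)\le c+\gamma(\eta)=b$ and $\|x-q\|\le\eta+\la^{-1}(c)=\varepsilon$. $\blacksquare$
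\end{pf}

The lemma suggests a further saving. If two cells are declared related as soon as they contain a pair of points on which $\V$ is small, then (a) needs no estimate at all. This is the existential way of passing to a quotient, familiar from model checking~\cite{CGL}.

\begin{thm}\label{th:cells}
Let $\V$ be a common $\delta$-GUAS Lyapunov function for $\Sigma$ satisfying (\ref{eq:mod}), and let $\tau,\eta,\varepsilon>0$ be such that
\begin{equation}\label{eq:cond2}
\varepsilon\ge3\eta+\la^{-1}\left(\frac{\lambda\gamma(3\eta)}{1-\lambda}\right).
\end{equation}
Then
$$
\mathcal N_\varepsilon=\{(x,q)\mid \exists y,z\in\R^n:\ Qy=Qx,\ Qz=q,\ \V(y,z)\le\la(\varepsilon-3\eta)\}
$$
is an $\varepsilon$-approximate bisimulation relation and $T_\tau(\Sigma)\sim_\varepsilon T_{\tau,\eta}(\Sigma)$.
\end{thm}

\begin{pf}
Put $b=\la(\varepsilon-3\eta)+\gamma(3\eta)$. Then (\ref{eq:cond2}) reads $\lambda b\le\la(\varepsilon-3\eta)$, so (a) holds by the definition of $\mathcal N_\varepsilon$. For $(x,q)\in\mathcal N_\varepsilon$, the points $y,z$ satisfy $\|x-y\|+\|q-z\|\le3\eta$ and $\|y-z\|\le\varepsilon-3\eta$. Thus (b) follows from (\ref{eq:mod}) and the triangle inequality. $\blacksquare$
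\end{pf}

\begin{rmk}
Whenever Theorem~\ref{th:main} applies, Theorem~\ref{th:cells} applies with the same $\V,\tau,\eta,\varepsilon$, once $\la$ and $\gamma$ are replaced by
$$
\la_*(r)=\max\{\la(r),\,\la(r+2\eta)-\gamma(2\eta)\},\qquad
\gamma_*(r)=\gamma(r/3)+\gamma(2r/3).
$$
Indeed, (\ref{eq:mod}) and $\V(x,x)=0$ give $\la\le\gamma$, so $\la_*\in K_\infty$. Moving $x$ a distance $2\eta$ directly away from $y$ and using (\ref{eq:mod}) shows that $\la_*(\|x-y\|)\le\V(x,y)$. Cutting the segment from $(x,y)$ to $(x',y')$ at one third shows that (\ref{eq:mod}) holds for $\gamma_*$. Now (\ref{eq:cond}) can be written as
$$
\la(\varepsilon-\eta)-\gamma(2\eta)\ge\frac{\lambda\gamma_*(3\eta)}{1-\lambda}.
$$
As $\la\le\gamma$, this forces $\varepsilon>3\eta$. The left-hand side is then at most $\la_*(\varepsilon-3\eta)$, which gives (\ref{eq:cond2}) for $\la_*$ and $\gamma_*$. These additional estimates serve only to compare the two hypotheses.
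\end{rmk}

\section{Synthesis of Quantized Controllers}

In this section, we recover Theorems~2 to~5 of~\cite{G}. The controllers and the one-step arguments are due to Girard~\cite{Gsyn,G}. Our only change is to treat a controller and its determinizations together.

Let $\Rel$ be the relation of Theorem~\ref{th:main} or of Theorem~\ref{th:cells}, under the corresponding hypotheses. The set $\Rel(x)=\{q\mid(x,q)\in\Rel\}$ is non-empty and equals $\Rel(Qx)$. A controller $\Ctl$ assigns to each state a set of allowed modes, and $\dom(\Ctl)$ consists of the states where this set is non-empty. The image of a set of states is the union of their images. For $Y\subseteq\R^n$, let $\Cont(Y)$ be the set of points whose closed $\varepsilon$-ball lies in $Y$. Since related states are $\varepsilon$-close,
\begin{equation}\label{eq:cont}
\Rel(x)\cap\Cont(Y)\ne\emptyset\ \Longrightarrow\ x\in Y.
\end{equation}

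\subsection{Safety controllers}

\begin{definition}
A controller is a safety controller for $Y_S\subseteq\R^n$ if its domain lies in $Y_S$ and no allowed transition leaves its domain.
\end{definition}

\begin{thm}[{\cite[Theorems~2 and~4]{G}}]
Let $\K_\varepsilon$ be a safety controller of $T_{\tau,\eta}(\Sigma)$ for $\Cont(Y_S)$, and put $\K(q)=\K_\varepsilon(\Rel(q))$. Then $\Ctl=\K\circ Q$ is a safety controller of $T_\tau(\Sigma)$ for $Y_S$. If a controller $\Ctl'$ satisfies $\emptyset\ne\Ctl'(x)\subseteq\Ctl(x)$ on $\dom(\Ctl)$, then its trajectories from $\dom(\Ctl)$ stay in $Y_S$ and never block.
\end{thm}

\begin{pf}
Let $p\in\Ctl(x)$, say $p\in\K_\varepsilon(q)$ with $q\in\Rel(x)$. Then $q\in\Cont(Y_S)$, so $x\in Y_S$ by (\ref{eq:cont}). Also $QF_pq\in\Rel(F_px)\cap\dom(\K_\varepsilon)$, so $F_px\in\dom(\Ctl)$. Hence $\dom(\Ctl)$ lies in $Y_S$ and is invariant under both $\Ctl$ and $\Ctl'$. $\blacksquare$
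\end{pf}

A determinization in the sense of~\cite{G} is a map $\K_d:Q(Y_S)\to P$ with $\K_d(q)\in\K(q)$ whenever $\K(q)\ne\emptyset$. The controller equal to $\{\K_d(Qx)\}$ on $Y_S$ and to $\emptyset$ elsewhere is one such $\Ctl'$.

\subsection{Reachability controllers}

\begin{definition}
Let $Y_T\subseteq Y_S$, and consider a controller with non-empty values. The entry time of a state for $(Y_S,Y_T)$ is the least $N\ge0$ such that every controlled trajectory from that state reaches $Y_T$ within $N$ steps, staying in $Y_S$ until then. It is $+\infty$ if there is no such $N$.
\end{definition}

States with finite entry time lie in $Y_S$, and those with entry time $0$ lie in $Y_T$. A finite positive entry time drops by at least one along each allowed transition.

Let $\K_\varepsilon$ be a controller of $T_{\tau,\eta}(\Sigma)$ with non-empty values, and let $J_\varepsilon$ be its entry time for $(\Cont(Y_S),\Cont(Y_T))$. Let $\tilde J(q)$ be the minimum of $J_\varepsilon$ on $\Rel(q)$, let $M(q)$ be the set of minimizers, and put $\K(q)=\K_\varepsilon(M(q))$.

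\begin{thm}[{\cite[Theorems~3 and~5]{G}}]
Let $\Ctl'$ be a controller of $T_\tau(\Sigma)$ with non-empty values, such that $\Ctl'(x)\subseteq\K(Qx)$ whenever $x\in Y_S\setminus Y_T$ and $\tilde J(Qx)<+\infty$. Then, under $\Ctl'$, the entry time of every $x\in\R^n$ for $(Y_S,Y_T)$ is at most $\tilde J(Qx)$.
\end{thm}

\begin{pf}
We may assume that $N=\tilde J(Qx)$ is finite, and we use induction on $N$. By (\ref{eq:cont}), $x\in Y_S$, and $x\in Y_T$ if $N=0$. If $x\in Y_T$, we are done. Otherwise $N\ge1$, and each $p\in\Ctl'(x)$ belongs to $\K_\varepsilon(q)$ for some $q\in\Rel(x)$ with $J_\varepsilon(q)=N$. Since $QF_pq\in\Rel(F_px)$,
$$
\tilde J(QF_px)\le J_\varepsilon(QF_pq)\le N-1.
$$
So every allowed successor of $x$ has entry time at most $N-1$, and $x$ has entry time at most $N$. $\blacksquare$
\end{pf}

The choice $\Ctl'=\K\circ Q$ gives Theorem~3 of~\cite{G}. For Theorem~5 of~\cite{G}, let $\K_d:Q(Y_S)\to P$ satisfy $\K_d(q)\in\K(q)$ for all $q\in Q(Y_S\setminus Y_T)$ with $\tilde J(q)<+\infty$. It suffices to take $\Ctl'(x)=\{\K_d(Qx)\}$ on $Y_S\setminus Y_T$ and $\Ctl'(x)=P$ elsewhere. The additional induction used in~\cite{G} is not needed.

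\section{Example}\label{sec:ex}

One may ask whether an estimate in the proof of Theorem~\ref{th:main} is wasteful. For $\gamma(r)=r$, condition (\ref{eq:cond}) reads $\la(\varepsilon-\eta)\ge(2+\lambda)\eta/(1-\lambda)$. We show that $\Rel_\varepsilon$ can fail to be invariant at every smaller positive level.

\begin{prop}
Let $\kappa,\tau,\eta>0$ and $0<c<(2+\lambda)\eta/(1-\lambda)$. There are a system on $\R$ with one mode and a $\delta$-GUAS Lyapunov function of rate $\kappa$, satisfying (\ref{eq:mod}) with $\gamma(r)=r$, such that $\Rel_\varepsilon$ is not an $\varepsilon$-approximate bisimulation relation for $\varepsilon=\eta+\la^{-1}(c)$.
\end{prop}

\begin{pf}
By the bound on $c$, we can choose $\delta\in(0,\eta)$ with $\lambda(c+\eta)+2\eta-2\delta>c$. Take a lattice point $q>c+\eta$ and put
$$
x=-\eta,\qquad x'=q+\eta-\delta,\qquad y'=2q+\eta.
$$
Then $Qx=0$, $Qx'=q$ and $Qy'=y'+\eta$. Choose a smooth $\varphi:\R\to\R$ with $m\le\varphi'\le1$ for some $m>0$, with $\varphi'=1$ outside the disjoint intervals $(0,q)$ and $(x',y')$, and with
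$$
\varphi(q)-\varphi(0)=c,\qquad \varphi(y')-\varphi(x')=\lambda(c+\eta).
$$
This is possible because each increment is positive and smaller than the length of its interval.

Let $f=(\mu-\kappa\varphi)/\varphi'$, where $\mu\in\R$. In the global coordinate $u=\varphi(z)$, the equation $\dot z=f(z)$ becomes $\dot u=\mu-\kappa u$. Its time-$\tau$ flow $F$ therefore satisfies
$$
\varphi(Fz)=\lambda\varphi(z)+(1-\lambda)\mu/\kappa.
$$
Choose $\mu$ so that $Fx=x'$. Since $\varphi(q)-\varphi(x)=c+\eta$, we also have $Fq=y'$.

Let $h(r)=\sqrt{r^2+\delta^2}-\delta$ and $\V(y,z)=h(\varphi(y)-\varphi(z))$. The function $h$ is smooth, even, convex and $1$-Lipschitz, with $h(0)=0$ and $|r|-\delta\le h(r)\le|r|$. Hence (\ref{eq:mod}) holds with $\gamma(r)=r$, and we can take $\la(r)=h(mr)$ and $\overline\alpha(r)=r$. Along two solutions, $r=\varphi(y)-\varphi(z)$ obeys $\dot r=-\kappa r$, so convexity gives $\dot\V=-\kappa rh'(r)\le-\kappa\V$.

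Finally, $\V(Qx,q)=h(c)\le c$, whereas
$$
\V(QFx,QFq)=h\big(\lambda(c+\eta)+2\eta-\delta\big)\ge\lambda(c+\eta)+2\eta-2\delta>c.
$$
Thus $(x,q)\in\Rel_\varepsilon$ but $(Fx,QFq)\notin\Rel_\varepsilon$. $\blacksquare$
\end{pf}

For small $\delta$, the decay estimate and both rounding estimates are almost equalities on the same transition. Each of them therefore accounts for a real loss, although this does not rule out a proof by other means.

\section{Conclusion}

We have proved Girard's approximation theorem by placing its relation between two sublevel sets of the Lyapunov function. His condition on the parameters says that the ratio of the inner level $c-\gamma(2\eta)$ to the outer level $c+\gamma(\eta)$ is at least the contraction factor $\lambda$, and it cannot be relaxed in general. When any quantized relation will do, a relation defined directly on cells saves one of the two rounding estimates.

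A natural next step is to adapt the argument to multiple Lyapunov functions with a dwell time, as considered in~\cite{GPT}.

\end{document}
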